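\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\NI}{\mathrel{|\!\!\sim}}
\newcommand{\nNI}{\mathrel{|\!\!\not\sim}}

\title{Which Cumulative Logics are Quantum Logics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann proved that the consequence operations obtained by projecting a
vector on intersections of closed subspaces of a Hilbert space satisfy
Inclusion and Loop, and asked whether these properties characterize them.
On a finite language they do. On a countably infinite language they do not,
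and neither does any Borel, or even coanalytic, rule with countably many
premises. The restrictions of these operations to finite sets of premises
form a complete analytic set.
An exact representation theorem holds nevertheless for preferential
relations on a countable propositional language. Such a relation has a
Hilbert space presentation that respects logical equivalence and interprets
conjunction by intersection iff it has a preferential model in which, along
the chains below any given state, each atom changes its truth value
boundedly often. For rational relations this amounts to one infinitary rule.
The presentations constructed for these relations have a proper negation,
and a proper disjunction given by the closed linear sum.
\end{abstract}

\section{Introduction}
Birkhoff and von Neumann~\cite{BvN} took closed subspaces of a Hilbert space
as the propositions of quantum mechanics. Engesser and Gabbay~\cite{EG}
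attached a nonmonotonic consequence relation to each state: $b$ follows from
$a$ when the projection of the state on $a$ lies in $b$.
Lehmann~\cite{Leh} studied this construction on a language without
connectives. His Theorem~9 says that it always yields an L-logic, that is,
an operation satisfying Inclusion and the Loop property of~\cite{KLM}. He
left the converse open. He also doubted that a proper negation or a proper
disjunction could be interpreted by closed subspaces.

This paper answers the question about the converse for finite and for
countably infinite languages, and it has two main results.
Theorem~\ref{the:rep} describes exactly the preferential relations on a
countable propositional language that have a {\em Boolean} presentation,
one in which equivalent formulas denote the same subspace and conjunction
denotes intersection. They are the relations defined by preferential models
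of bounded variation. Theorem~\ref{the:trees} concerns arbitrary
presentations. It shows that, on a countably infinite language, deciding
whether an L-logic is quantum is as hard as deciding whether a tree has an
infinite branch, even if the logic has proper connectives. Consequently no
countable list of Borel rules, finitary or infinitary, can be added to Loop
to obtain a characterization (Corollary~\ref{co:noax}).

Both results rest on a class of linearly ordered models, called timelines,
which will be introduced first. Timelines also dispose of finite languages,
where every L-logic is quantum (Corollary~\ref{co:finite}).

\subsection{Reflections on this paper}
The finite case is easy, and is included for contrast. The difficulties come
from the completeness of Hilbert space. A vector has only a finite amount of
squared length to lose under successive projections. If it is made to
alternate many times between two subspaces, it must come close to both, and
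in the limit one obtains a vector in their intersection.

For preferential relations and Boolean presentations, a bound on such
alternations is all that is needed. The delicate point is to obtain one
model that bounds the alternations of all atoms at once. In general the
limit argument can be applied to its own conclusions, transfinitely often,
and this is what defeats axiomatization.

\section{Quantum Consequence Operations}
\subsection{Definition}
Let $\cL$ be a non-empty set and $\cC : 2^{\cL} \to 2^{\cL}$. We write
$\cC(A,a)$ for $\cC(A \cup \{a\})$, and so on. Following~\cite{Leh}, $\cC$
is an {\em L-logic} iff it satisfies
\begin{align*}
&\textbf{Inclusion} && A \subseteq \cC(A), \\
&\textbf{Loop} && \text{if } A_i \subseteq \cC(A_{i+1})
\text{ for all $i$ modulo $n$, then } \cC(A_0) = \cC(A_1).
\end{align*}
A {\em propositional} language is the closure of a set of atoms under
$\wedge$, $\neg$ and $\vee$. An operation on such a language has {\em proper
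connectives} iff it satisfies the five rules of~\cite{Leh}:
\begin{align*}
&\wedge\textbf{-R} && \cC(A, a \wedge b) = \cC(A,a,b), \\
&\neg\textbf{-R1} && \cC(A,a,\neg a) = \cL, \\
&\neg\textbf{-R2} && \cC(A,\neg a) = \cL \Rightarrow a \in \cC(A), \\
&\vee\textbf{-R1} && a \in \cC(A) \Rightarrow a \vee b,\ b \vee a \in \cC(A), \\
&\vee\textbf{-R2} && \cC(A,a) \cap \cC(A,b) \subseteq \cC(A, a \vee b).
\end{align*}

\begin{definition}
A {\em presentation} consists of a Hilbert space $\cH$, a vector
$h \in \cH$ and a closed subspace $a^*$ for each $a \in \cL$. Put
$A^* = \bigcap_{a \in A} a^*$, with $\emptyset^* = \cH$. Let $v_A$ be the
orthogonal projection of $h$ on $A^*$, and let $\mu(A) = \|v_A\|^2$. The
operation presented is
\[ \cC(A) = \{ b \in \cL \mid v_A \in b^* \}. \]
An operation is {\em quantum} iff it has a presentation. A presentation of a
propositional language is {\em Boolean} iff logically equivalent formulas
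have the same subspace and $(a \wedge b)^* = a^* \cap b^*$ for all $a,b$.
\end{definition}
We always scale $h$ so that $\|h\| \le 1$. We use real scalars. A complex
space has the same projections when viewed as a real one, and our
constructions work over both fields.

In~\cite{Leh} distinct propositions are distinct subspaces. This gives the
same quantum operations: pass to $\cH \oplus \ell^2(\cL)$, keep $h$, and add
to $a^*$ the basis vector indexed by $a$.

\subsection{Properties}
Fix a presentation, and let $\cC$ be its operation. The first lemma is
essentially Lemma~20 of~\cite{Leh}.
\begin{lemma}\label{le:pyth}
If $B \subseteq \cC(A)$, then $\|v_B - v_A\|^2 = \mu(B) - \mu(A)$. Hence
$\mu(B) \ge \mu(A)$, and equality implies $\cC(A) = \cC(B)$. If
$\cC(A) = \cC(B)$, then $v_A = v_B$.
\end{lemma}
\proof
Since $v_A \in B^*$, we have
$\langle v_B, v_A \rangle = \langle h, v_A \rangle = \mu(A)$. Now expand the
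square. For the last claim, Inclusion lets us use the inequality in both
directions.
\QED

\begin{lemma}\label{le:limit}
Assume $a \in \cC(A_k)$, $b \in \cC(B_k)$ and $\mu(A_k) \ge \rho$ for all
$k$. If $\|v_{A_k} - v_{B_k}\| \to 0$, then $\mu(a,b) \ge \rho$.
\end{lemma}
\proof
Along a subsequence, $v_{A_k}$ and $v_{B_k}$ converge weakly to the same
vector $x$. Closed subspaces are weakly closed, so $x \in a^* \cap b^*$. We
have $\|h - v_{A_k}\|^2 = \|h\|^2 - \mu(A_k)$, and the norm is weakly lower
semicontinuous. Therefore
$\|h\|^2 - \mu(a,b) \le \|h - x\|^2 \le \|h\|^2 - \rho$.
\QED

\begin{definition}
An {\em $(a,b)$-alternation of length $N$ leading to $B$} is a sequence
$A_0, \ldots, A_N$ such that $A_j \subseteq \cC(A_{j+1})$ for $j<N$,
$A_N \subseteq \cC(B)$, $a \in \cC(A_j)$ for odd $j$ and $b \in \cC(A_j)$
for even $j$.
\end{definition}

\begin{lemma}\label{le:alt}
Assume that for every $N \geq 1$ there is an $(a,b)$-alternation of length
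$N$ leading to a set $B_N$ with $\mu(B_N) \ge \rho$. Then
$\mu(a,b) \ge \rho$.
\end{lemma}
\proof
By Lemma~\ref{le:pyth},
$1 \ge \mu(A_0) \ge \cdots \ge \mu(A_N) \ge \mu(B_N) \geq \rho$, and so
$\|v_{A_j} - v_{A_{j+1}}\|^2 \le 1/N$ for some $j$. One of these two sets
has $a$ as a consequence and the other has $b$. Apply Lemma~\ref{le:limit}.
\QED

\begin{corollary}\label{co:alt}
Every quantum operation satisfies
\begin{quote}
{\bf Finite Alternation.} If $\cC(a,b) = \cL$ and there are
$(a,b)$-alternations of all lengths leading to $B$, then $\cC(B) = \cL$.
\end{quote}
\end{corollary}
\proof
Lemma~\ref{le:alt} gives $\mu(a,b) \ge \mu(B)$. Since
$B \subseteq \cC(a,b)$, Lemma~\ref{le:pyth} gives $\cC(B) = \cC(a,b)$.
\QED

\section{Timelines}
\subsection{Definition}
Given a set $K$ and a satisfaction relation between $K$ and $\cL$, let
$\widehat{A}$ be the set of points of $K$ that satisfy all members of $A$.
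\begin{definition}
A {\em linear model} is a linearly ordered set $K$ with a satisfaction
relation such that every non-empty $\widehat{A}$ has a first point. Then
$\cC_K(A)$ is the set of propositions satisfied by that point, and
$\cC_K(A) = \cL$ if $\widehat{A} = \emptyset$. The model is {\em classical}
iff $\cL$ is propositional and satisfaction obeys the truth tables.

A {\em timeline} is a linear model in which $K$ is a non-empty compact
subset of $[0,1)$, with its usual order, and every $\widehat{a}$ is closed.

A family $(K_i)$ of linear models {\em defines} the operation
$\cC(A) = \bigcap_i \cC_{K_i}(A)$.
\end{definition}
Notice that, in a timeline, the existence of first points follows from
compactness.

\begin{lemma}\label{le:linear}
Every family of linear models defines an L-logic. If the models are
classical, this logic has proper connectives.
\end{lemma}
\proof
Inclusion is clear. Assume the premises of Loop and fix a model $K$ of the
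family. Let $m_i$ be the first point of $\widehat{A_i}$, or $\infty$ if
there is none. From $A_i \subseteq \cC_K(A_{i+1})$ we get $m_i \le m_{i+1}$.
So all the $m_i$ are equal, and $\cC_K(A_0) = \cC_K(A_1)$.

The five rules are preserved by intersections, so consider a single
classical model. For $\neg$-R2, no point satisfies all formulas, so
$\cC_K(A,\neg a) = \cL$ means that every point of $\widehat{A}$ satisfies
$a$. For $\vee$-R2, the first point satisfying $A, a \vee b$, if there is
one, is the first point satisfying $A,a$ or the first point satisfying
$A,b$. The other rules are immediate.
\QED

We can already see that an L-logic need not be quantum.
\begin{example}
Take atoms $p$ and $q_i$, for $i \le \omega$, and a classical linear model
$w_0 < w_1 < \cdots < w_\omega$. Let $q_i$ hold only at $w_i$, and let $p$
hold exactly at the $w_i$ with $i$ finite and odd. The formulas
$q_j \vee \cdots \vee q_N \vee q_\omega$, for $j = 0, \ldots, N$, form a
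$(p,\neg p)$-alternation leading to $\{q_\omega\}$, and
$\cC(q_\omega) \neq \cL$. This L-logic violates Finite Alternation.
\end{example}

\subsection{Soundness}
\begin{theorem}\label{the:sound}
The operation defined by a countable family of timelines is quantum. If the
timelines are classical, it has a Boolean presentation in which
$(a \vee b)^*$ is the closed linear sum of $a^*$ and $b^*$, and
$(\neg a)^*$ is a lattice complement of $a^*$.
\end{theorem}
\proof
For compact $F \subseteq [0,1)$, let $V(F)$ be the set of
$g \in L^2(-\infty,1)$ whose distributional derivative is supported in $F$.
Equivalently, $g$ is almost everywhere constant on each component of
$(-\infty,1) \setminus F$. This is a closed subspace. Its members vanish to
the left of $\min F$, and $V(\emptyset) = \{0\}$. From the definition,
$\bigcap_i V(F_i) = V(\bigcap_i F_i)$ for any non-empty family. For
$t \in [0,1)$, the indicator $\chi_t$ of $[t,1)$ belongs to $V(F)$ iff
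$t \in F$.

For a single timeline $K$, put
\[ \cH = V(K), \qquad h = \chi_{\min K}, \qquad a^* = V(\widehat{a}). \]
Then $A^* = V(\widehat{A})$. If $\widehat{A} = \emptyset$, then $v_A = 0$,
which lies in every $b^*$. Otherwise let $t = \min \widehat{A}$. We have
$\chi_t \in A^*$, and $h - \chi_t$ is supported to the left of $t$, so it is
orthogonal to $A^*$. Hence $v_A = \chi_t$, which lies in $b^*$ iff $t$
satisfies $b$. We have presented $\cC_K$.

For a family $K_1, K_2, \ldots$, take the orthogonal sums of the spaces and
of the subspaces, and the vector $\bigoplus_i 2^{-i} h_i$. Intersections,
projections and membership are computed summand by summand, so the operation
presented is $\bigcap_i \cC_{K_i}$.

If the timelines are classical, the presentation is clearly Boolean. For the
last two claims it is enough to show that $V(F \cup F') = V(F) + V(F')$ when
$F$ and $F'$ are disjoint and compact, and to apply this in each summand to
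$\widehat{a}$ and $\widehat{b \wedge \neg a}$. Choose a smooth function
$\theta$, compactly supported in $(-\infty,1)$, equal to $1$ near $F$ and to
$0$ near $F'$. For $g \in V(F \cup F')$, the function
$g_1(t) = \theta(t) g(t) - \int_{-\infty}^t \theta' g$ is square integrable
and has derivative $\theta g'$. So $g_1 \in V(F)$ and $g - g_1 \in V(F')$.
\QED

\subsection{Connectives on finite languages}
\begin{corollary}\label{co:finite}
An operation $\cC$ on a finite set $P$ is quantum iff it is an L-logic. In
that case there is an operation $\cC'$ on the propositional language over
$P$, with proper connectives and a Boolean presentation, such that
$\cC(A) = P \cap \cC'(A)$ for all $A \subseteq P$.
\end{corollary}
\proof
Quantum operations are L-logics by~\cite[Theorem 9]{Leh}. Let $\cC$ be an
L-logic. Its {\em theories} are the sets $\cC(A)$, and these are its fixed
points. For distinct theories, write $T < S$ iff $T = \cC(A)$ for some
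$A \subseteq S$. This relation has no cycles~\cite[Lemma 19]{Leh}. Place the
theories in $[0,1)$ in an order that extends it. Let $T$ satisfy the atom
$p$ iff $p \in T$, and extend satisfaction classically. In this timeline,
the first point that satisfies $A \subseteq P$ is $\cC(A)$. Apply
Lemma~\ref{le:linear} and Theorem~\ref{the:sound}.
\QED
For finite L-logics, this adds a proper disjunction and a Hilbert space
semantics to the conservative extension of~\cite[Theorem 6]{Leh}. There is
no conflict with Example~1 of that paper, where the set of models is kept
fixed.

\section{Preferential Quantum Logics}
In this section $\cL$ is the propositional language on the atoms
$p_0, p_1, \ldots$
\subsection{Definition}
A {\em preferential model} is a set of states, each labelled by a valuation,
with a strict partial order $\prec$ that is {\em smooth}: a state satisfying
a formula $a$ is either minimal among the states satisfying $a$, or lies
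above such a minimal state. The model defines the relation $a \NI b$ iff all
minimal states of $a$ satisfy $b$.

By~\cite{KLM}, the relations so defined are exactly the {\em preferential}
ones, those that satisfy Reflexivity, Left Logical Equivalence, Right
Weakening, Cut, Cautious Monotonicity and
\[ \textbf{Or} \qquad a \NI c \text{ and } b \NI c \ \Rightarrow\ a \vee b \NI c. \]
A presentation {\em of} $\NI$ is one whose operation satisfies
$b \in \cC(a)$ iff $a \NI b$.

\begin{definition}
A preferential model has {\em bounded variation} iff, for every state $s$
and every atom $p$, there is a finite bound on the lengths of the chains
$s_0 \prec \cdots \prec s_N \prec s$ along which $p$ changes its truth value
at every step.
\end{definition}
The bound may depend on $s$ and on $p$. The order need not be well-founded.

\subsection{Representation}
\begin{theorem}\label{the:rep}
For a preferential relation $\NI$ on $\cL$, the following are equivalent.
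\begin{enumerate}
\item It has a Boolean presentation.
\item It is defined by a preferential model of bounded variation.
\item There is a countable family of classical timelines whose operation
$\cC$ satisfies $b \in \cC(a)$ iff $a \NI b$.
\end{enumerate}
When these hold, the Boolean presentation may be chosen so that its
operation has proper connectives and disjunction is the closed linear sum.
\end{theorem}
The proof uses three lemmas. The first provides a supply of timelines. Given
positive integers $N_k$, order the compact space
$\Pi = \prod_{k \ge 0} \{0, \ldots, N_k - 1\}$ lexicographically. Let
$x \in \Pi$ satisfy $p_k$ iff $x(k)$ is odd, and extend satisfaction
classically. Every formula then defines a clopen set.

\begin{lemma}\label{le:lex}
Every non-empty closed $K \subseteq \Pi$ is isomorphic to a classical
timeline.
\end{lemma}
\proof
Put $M_k = \prod_{j \le k} 2N_j$ and $M_{-1} = 1$. For $k \geq -1$ we have
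\[ \sum_{j>k} \frac{N_j - 1}{M_j} < \sum_{j>k} \frac{1}{2M_{j-1}} \le \frac{1}{M_k}. \]
Hence the continuous map $x \mapsto \sum_k x(k)/M_k$ is strictly increasing
and takes its values in $[0,1)$.
\QED

Suppose $c \nNI d$. Call a classical timeline $K$ a {\em witness} for
$(c,d)$ iff
\begin{itemize}
\item[(W1)] $a \NI b$ implies $b \in \cC_K(a)$, for all $a,b$, and
\item[(W2)] some point of $K$ satisfies $c$, and no point satisfies
$c \wedge d$.
\end{itemize}
Condition (W2) implies $d \notin \cC_K(c)$. There are countably many pairs
$(c,d)$, so property~3 holds as soon as each pair with $c \nNI d$ has a
witness.

\begin{lemma}\label{le:bv}
If $\NI$ is defined by a model of bounded variation and $c \nNI d$, then
$(c,d)$ has a witness.
\end{lemma}
\proof
Choose a minimal state $s$ of $c$ that does not satisfy $d$, and let
$D = \{ t \mid t \preceq s \}$. For $t \in D$, let $n_k(t)$ be the greatest
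$n \ge 0$ for which there is a chain
$t_1 \prec \cdots \prec t_n \preceq t$ with $p_k$ true at $t_j$ exactly when
$j$ is odd. The function $n_k$ is bounded on $D$, say $n_k < N_k$, and it is
non-decreasing along $\prec$. Moreover $n_k(t)$ is odd iff $t$ satisfies
$p_k$, since otherwise $t$ could be appended to a longest chain. So
$n(t) = (n_k(t))_k$ is a point of $\Pi$ that satisfies the same formulas as
$t$. Let $K$ be the closure of $n(D)$.

The only state of $D$ that satisfies $c$ is $s$. Since formulas define
clopen sets, (W2) follows.

For (W1), suppose $a \NI b$ and the first point $z$ of $K$ that satisfies
$a$ does not satisfy $b$. Let $a$ and $b$ contain only
$p_0, \ldots, p_{m-1}$. Choose $t \in D$ such that $n(t)$ agrees with $z$ on
the first $m$ coordinates. Then $t$ satisfies $a \wedge \neg b$, and by
smoothness some $t' \prec t$ satisfies $a \wedge b$. We have $t' \in D$ and
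$n(t') \le n(t)$ coordinatewise. The two points differ in one of the first
$m$ coordinates, because they disagree on $b$. So $n(t')$ precedes $z$, a
contradiction.
\QED

The next lemma is the core of the proof. A witness will be extracted from
the Hilbert space by deleting valuations one at a time. The number of
alternations allowed to each atom is fixed in advance.

\begin{lemma}\label{le:extract}
If the preferential relation $\NI$ has a Boolean presentation and
$c \nNI d$, then $(c,d)$ has a witness.
\end{lemma}
\proof
If $a$ logically implies $b$, then $a^* \subseteq b^*$, so
Lemma~\ref{le:pyth} gives $\|v_b - v_a\|^2 = \mu(b) - \mu(a)$. Put
$\varphi = c \wedge d$. Since $v_\varphi \in d^*$ and $v_c \notin d^*$, we
have $\mu(\varphi) < \mu(c)$. Fix $\varepsilon$ with
$0 < \varepsilon < \mu(c) - \mu(\varphi)$, and put
$\varepsilon_k = 4^{-k}\varepsilon$.

\medskip\noindent{\em The bounds.}
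For a binary string $\sigma$ of length $k$, let $[\sigma]$ be the
conjunction of literals that gives $p_0, \ldots, p_{k-1}$ the values listed
in $\sigma$. Let $E_\sigma = (\varphi \vee \neg[\sigma])^*$. The presentation
is Boolean, so $E_\emptyset = \varphi^*$ and
$E_\sigma = E_{\sigma 0} \cap E_{\sigma 1}$. Therefore
$E_{\sigma 0}^\perp + E_{\sigma 1}^\perp$ is dense in $E_\sigma^\perp$.
Starting from $g_\emptyset = h - v_\varphi$, choose recursively vectors
$g_\sigma \in E_\sigma^\perp$ such that
\begin{equation}\label{eq:split}
\| g_\sigma - g_{\sigma 0} - g_{\sigma 1} \| \le \varepsilon_{k+1}
\qquad (|\sigma| = k).
\end{equation}
Then choose integers $R_k \ge 1$ such that
\begin{equation}\label{eq:rounds}
\| g_{\sigma 0} \| \le \varepsilon_{k+1} \sqrt{R_k} \qquad (|\sigma| = k).
\end{equation}
Let $\Pi$ be the space given by $N_k = 2R_k$.

\medskip\noindent{\em A deletion procedure.}
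Fix $m$ so large that $c$ and $d$ contain only $p_0, \ldots, p_{m-1}$.
Identify formulas in these atoms, up to equivalence, with subsets of
$\{0,1\}^m$. The procedure ${\rm Clear}(\sigma)$, for $|\sigma| \le m$,
deletes elements from a current set $X \subseteq \{0,1\}^m$ as follows.
\begin{itemize}
\item If $|\sigma| = m$, it deletes $\sigma$ provided that $\sigma \in X$,
$\sigma \notin \varphi$ and $X \nNI \neg[\sigma]$. Otherwise it does
nothing.
\item If $|\sigma| = k < m$, it works in rounds. A round consists of
${\rm Clear}(\sigma 0)$ followed by ${\rm Clear}(\sigma 1)$. It stops after
the first round during which $\mu(X)$ decreases by at most $1/R_k$.
\end{itemize}
Since $\mu(X)$ never increases and stays in $[0,1]$, a call of the second
kind has at most $R_k$ rounds. We claim that, whenever ${\rm Clear}(\sigma)$
ends,
\begin{equation}\label{eq:inv}
| \langle g_\sigma , v_X \rangle | \le \varepsilon_{|\sigma|}.
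\end{equation}
The proof is by downward induction on $|\sigma|$. If $|\sigma| = m$, then at
the end $\sigma \notin X$, or $\sigma \in \varphi$, or $X \NI \neg[\sigma]$.
In each case $X \NI \varphi \vee \neg[\sigma]$. So $v_X \in E_\sigma$, and
the inner product is zero.

If $|\sigma| = k < m$, let $Y$ be the current set in the middle of the last
round and $X$ the current set at its end. Then
$\|v_Y - v_X\|^2 = \mu(Y) - \mu(X) \le 1/R_k$. By~(\ref{eq:split}),
(\ref{eq:rounds}) and the induction hypothesis,
\begin{align*}
| \langle g_\sigma , v_X \rangle |
& \le \varepsilon_{k+1} + | \langle g_{\sigma 0} , v_Y \rangle |
+ \| g_{\sigma 0} \| \, \| v_X - v_Y \| + | \langle g_{\sigma 1} , v_X \rangle | \\
& \le 4 \varepsilon_{k+1} = \varepsilon_k .
\end{align*}
This proves~(\ref{eq:inv}).

\medskip\noindent{\em The order of the deletions.}
Run ${\rm Clear}(\emptyset)$ on $X = \{0,1\}^m$. No element of $\varphi$ is
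deleted, so the final set $X$ includes $\varphi$. By~(\ref{eq:inv}),
\[ \mu(X) - \mu(\varphi) = \langle h - v_\varphi , v_X \rangle \le \varepsilon . \]
Hence $\mu(X) < \mu(c)$, and some element of $c$ has been deleted.

Next, let $a \NI b$, where $a$ and $b$ contain only the first $m$ atoms. We
claim that the first element $\sigma$ of $a$ to be deleted, if there is one,
belongs to $b$. Just before its deletion the current set $X$ includes $a$.
If $\sigma \notin b$, then $a \NI \neg[\sigma]$ by Right Weakening. Also
$X \wedge \neg a$ logically implies $\neg[\sigma]$. By Or,
$X \NI \neg[\sigma]$, and so $\sigma$ could not have been deleted.

Number the immediate subcalls of every call $0, 1, 2, \ldots$ in order of
execution. A call ${\rm Clear}(\sigma)$ with $|\sigma| = m$ then has an
address $(x(0), \ldots, x(m-1))$, with $x(k) < 2R_k$ and
$x(k) \equiv \sigma(k) \pmod 2$. These calls are executed in the
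lexicographic order of their addresses. Let $K_m \subseteq \Pi$ consist of
the addresses of the calls that delete something, each extended by zeros. We
have shown that $K_m$ satisfies (W2), and that it satisfies (W1) for
formulas in the first $m$ atoms.

\medskip\noindent{\em The limit.}
The space $\Pi$ does not depend on $m$. By a diagonal argument there is a
subsequence of $(K_m)$ along which, for each $k$, the set of initial
segments of length $k$ of points of $K_m$ is eventually constant. Call this
set $S_k$. Let $K$ be the closed set of those $x \in \Pi$ whose initial
segment of length $k$ lies in $S_k$ for every $k$. Since $S_k$ consists of
the restrictions of the members of $S_{k+1}$, the initial segments of length
$k$ of points of $K$ are exactly the members of $S_k$.

For a closed subset of $\Pi$, whether (W2) or a given instance of (W1) holds
depends only on its initial segments of length $k$, provided the formulas
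involved contain only the first $k$ atoms. So $K$ satisfies (W1) and (W2).
\QED

We can now prove Theorem~\ref{the:rep}.
\proof
Property~1 implies~3 by Lemma~\ref{le:extract}, and~2 implies~3 by
Lemma~\ref{le:bv}. Property~3 implies~1, and the final claim, by
Theorem~\ref{the:sound} and Lemma~\ref{le:linear}.

To see that~3 implies~2, take the disjoint union of the timelines, making
points of different timelines incomparable. This is a preferential model
that defines $\NI$. In each timeline, $\widehat{p}$ and $\widehat{\neg p}$
are disjoint compact subsets of $[0,1)$. If both are non-empty they are at a
positive distance, and this bounds the number of changes of $p$.
\QED

\subsection{Rational relations}
A preferential model is {\em ranked} iff there is a map from its states to a
linearly ordered set such that $s \prec t$ exactly when $s$ has a smaller
value, or rank, than $t$. By~\cite{LM}, ranked models define exactly the
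{\em rational} relations. For these one rule suffices, and the presentation
need not be assumed Boolean.

\begin{corollary}\label{co:rational}
For a rational relation $\NI$ on $\cL$, the following are equivalent.
\begin{enumerate}
\item It has a Boolean presentation.
\item It has a presentation whose operation satisfies $\wedge$-R.
\item It satisfies the following rule, for every atom $p$ and formula $c$.
If for every $N$ there are formulas $d_0, \ldots, d_N$ such that
$d_{j+1} \NI d_j$ for $j<N$, $c \NI d_N$, $d_j \NI p$ for odd $j$ and
$d_j \NI \neg p$ for even $j$, then $c \NI p \wedge \neg p$.
\end{enumerate}
\end{corollary}
\proof
Property~1 clearly implies~2. Under~2 we have
$\cC(p,\neg p) = \cC(p \wedge \neg p) = \cL$, so~3 follows from
Corollary~\ref{co:alt}.

Assume~3 and take a ranked model of $\NI$. Discard the states that are
minimal for no formula. This affects neither smoothness nor the relation
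defined. By Theorem~\ref{the:rep}, it is enough to show that the remaining
model has bounded variation.

If it does not, there are an atom $p$ and a state $s$, minimal for some $c$,
such that for every $N$ there is a chain
$s_0 \prec \cdots \prec s_N \prec s$ with $p$ true at $s_j$ exactly when $j$
is odd. Let $s_j$ be minimal for $c_j$. By conjoining a literal, we may
assume that $c_j$ implies $p$ for odd $j$ and $\neg p$ for even $j$. Put
$d_j = c_j \vee \cdots \vee c_N \vee c$. The minimal states of $d_j$ have
the rank of $s_j$, and no state of this rank satisfies a later disjunct. So
$d_j \NI c_j$, and the premises of the rule hold. Its conclusion contradicts
the existence of $s$.
\QED

\section{Axiomatization}
We return to arbitrary presentations and arbitrary sets of premises.

A {\em tree} is a non-empty set of finite sequences of natural numbers that
is closed under initial segments. Trees form a Polish space. The
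{\em ill-founded} trees, those with an infinite branch, form a complete
analytic subset of it, which is therefore not
coanalytic~\cite[Section 27.A]{Kec}. For countable $\cL$, the set $2^{\cL}$
carries the product topology.

\begin{theorem}\label{the:trees}
There is a countable propositional language $\cL$ and, for each tree $\tau$,
an L-logic $\cC_\tau$ on $\cL$ with proper connectives, such that:
\begin{enumerate}
\item the map $(\tau, A) \mapsto \cC_\tau(A)$ is Borel;
\item if $\tau$ is ill-founded, $\cC_\tau$ has a Boolean presentation;
\item if $\tau$ is well-founded, no quantum operation agrees with $\cC_\tau$
on all sets of one or two formulas.
\end{enumerate}
\end{theorem}

\subsection{Definition}
The letters $s,t$ denote finite sequences of natural numbers, and $tk$ is
$t$ followed by $k$. Let $T$ be the tree of all $s$ that dominate,
coordinate by coordinate, some member of $\tau$ of the same length. If $T$
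has an infinite branch, the members of $\tau$ dominated by its initial
segments form an infinite, finitely branching tree. By K\"onig's lemma, $T$
is therefore well-founded whenever $\tau$ is.

The atoms are $r$, the $q_{n,t}$, and the {\em names} $e$, $y_{n,s}$ and
$x_{n,tk,j}$. Here $n,k \geq 0$ and $0 \le j \le k$. To each name
corresponds a valuation, denoted by the same symbol, in which that name is
the only true name. In these valuations the other atoms are false, with two
exceptions:
\begin{itemize}
\item $r$ is true in $y_{n,s}$ when $s \notin T$;
\item $q_{n,t}$ is true in $x_{n,tk,j}$ when $j$ is odd.
\end{itemize}
Let $Z$ be the countable set of valuations in which no name, and at most one
atom, is true. Let $W$ consist of $Z$ and the named valuations. Put
$Y_n = \{ y_{n,s} \mid s \text{ arbitrary} \}$, and call the sequence
$x_{n,tk,0}, \ldots, x_{n,tk,k}$ the {\em route} to $y_{n,tk}$.

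\begin{definition}
A {\em schedule} is a well-ordered sequence of distinct elements of $W$ in
which, whenever they occur,
\begin{itemize}
\item[(S1)] $x_{n,s,j+1}$ is preceded by $x_{n,s,j}$;
\item[(S2)] $y_{n,tk}$ is preceded by $y_{n,t}$ or by $x_{n,tk,k}$;
\item[(S3)] $y_{n,\emptyset}$ is preceded by all of $Z$ and of the $Y_m$
with $m<n$;
\item[(S4)] $e$ is preceded by all of $Z$ and of all the $Y_m$.
\end{itemize}
Each schedule is a classical linear model, and $\cC_\tau$ is the operation
defined by the family of all schedules.
\end{definition}
By Lemma~\ref{le:linear}, $\cC_\tau$ is an L-logic with proper connectives.
For $X \subseteq W$, let $f(X)$ be the set of those $w$ that are the first
element of $X$ in some schedule. Then $\cC_\tau(A)$ is the set of formulas
true throughout $f(\widehat{A})$, where $\widehat{A}$ is now taken in $W$.

\subsection{Properties}
\begin{lemma}\label{le:Z}
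The limit of a pointwise convergent sequence of distinct elements of $W$
lies in $Z$. Every infinite set of the form $\widehat{A}$ meets $Z$.
\end{lemma}
\proof
Each name is true in only one element of $W$, and each element makes at most
one of the remaining atoms true. This gives the first claim. The second
follows because the space of all valuations is compact and the models of $A$
form a closed set.
\QED

Call a schedule {\em tame} iff it has a last element, every atom changes its
truth value only finitely often along it, and it is either finite or begins
with all of $Z$ in order type $\omega$.
\begin{lemma}\label{le:tame}
A tame schedule defines the same operation as some classical timeline.
\end{lemma}
\proof
Just before each element in a limit position, insert the pointwise limit of
its predecessors. This limit exists because each atom is eventually
constant. It lies in $Z$ by Lemma~\ref{le:Z}, so it has already occurred,
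and the operation defined does not change. The new sequence is indexed by a
countable successor ordinal, on which every atom is continuous for the order
topology. Such an ordinal is order isomorphic and homeomorphic to a compact
subset of $[0,1)$.
\QED

Fix an enumeration of the finite sequences in which every sequence comes
after its proper initial segments. When $Y_n$ is listed as a block, first
come the $y_{n,s}$ with $s \in T$ and then the others, each part in the
order of this enumeration. The block $Z$ is listed in order type $\omega$.

\begin{lemma}\label{le:basic}
There is a countable family of tame schedules, called {\em basic}, such that
for every $X \subseteq W$ and $w \neq e$ we have $w \in f(X)$ iff $w$ is the
first element of $X$ in some basic schedule. Moreover, $e \in f(X)$ iff
$e \in X$ and $X$ is disjoint from $Z$ and from all the $Y_n$.
\end{lemma}
\proof
The basic schedules are the following:
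\begin{itemize}
\item a single element of $Z$;
\item a non-empty initial segment of a route;
\item for a non-empty initial segment $t$ of $s$, the route to $y_{n,t}$
followed by $y_{n,t}, \ldots, y_{n,s}$, where the second index runs through
the initial segments of $s$ from $t$ onwards;
\item the blocks $Z, Y_0, \ldots, Y_{n-1}$ followed by
$y_{n,\emptyset}, \ldots, y_{n,s}$.
\end{itemize}
They satisfy (S1)--(S4) and are tame.

It suffices to show that, if $w \neq e$ occurs in a schedule $\Sigma$, then
some basic schedule ending with $w$ uses only elements that occur in
$\Sigma$ no later than $w$. This is clear unless $w = y_{n,s}$. In that case
shorten $s$ one entry at a time, for as long as the corresponding element of
$Y_n$ occurs earlier in $\Sigma$ than the current one. We stop at some $t$.
If $t$ is empty, (S3) gives a schedule of the fourth kind. Otherwise (S2)
and (S1) give one of the third kind.

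The claim about $e$ follows from (S4) and from the schedule
$Z, Y_0, Y_1, \ldots, e$.
\QED
The last schedule mentioned is not tame in general, since $r$ may change its
value in every block. An infinite branch allows us to repair this.

\begin{lemma}\label{le:ill}
If $\tau$ is ill-founded, then $\cC_\tau$ is defined by a countable family
of tame schedules.
\end{lemma}
\proof
Let $\beta$ be an infinite branch of $\tau$, and let $U$ be the tree of all
$s$ with $s(i) \ge \beta(i)$ for every $i < |s|$. Then $U \subseteq T$. For
$t \in U$, we have $tk \notin U$ iff $k < \beta(|t|)$. For each $m$, let
$\Sigma_m$ list in turn:
\begin{enumerate}
\item the blocks $Z, Y_0, \ldots, Y_{m-1}$;
\item one after another, the routes to the $y_{n,tk}$ with $n \ge m$,
$t \in U$ and $tk \notin U$;
\item the $y_{n,s}$ with $n \ge m$ and $s \in T \setminus U$;
\item the $y_{n,s}$ with $n \ge m$ and $s \notin T$;
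\item the $y_{n,s}$ with $n \ge m$ and $s \in U$;
\item the element $e$.
\end{enumerate}
Each of parts 3, 4 and 5 is ordered first by $n$, then by the fixed
enumeration.

Conditions (S1) and (S4) are clear. For $n \geq m$, the element
$y_{n,\emptyset}$ lies in part~5 and comes after all of $Y_{n'}$ for
$n' < n$, which gives (S3). For (S2), consider $y_{n,tk}$ with $n \ge m$. If
$t \in U$ and $tk \notin U$, its route lies in part~2. In all other cases
$y_{n,t}$ precedes it, because $U$ and $T$ are trees. So $\Sigma_m$ is a
schedule.

It is tame. Each name, and each $q_{n,t}$, is true at only finitely many of
its elements. The atom $r$ is true at one element of $Z$, on a final segment
of each of $Y_0, \ldots, Y_{m-1}$, and on part~4.

Suppose $e \in f(\widehat{A})$. Then $\widehat{A}$ is disjoint from $Z$ and
from all the $Y_n$, and it is finite by Lemma~\ref{le:Z}. For large $m$ it
is thus disjoint from part~2, and $e$ is its first element in $\Sigma_m$. By
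Lemma~\ref{le:basic}, the basic schedules and the $\Sigma_m$ together define
$\cC_\tau$.
\QED

\begin{lemma}\label{le:well}
If a quantum operation $\cC$ agrees with $\cC_\tau$ on all sets of one or
two formulas, then $\tau$ is ill-founded.
\end{lemma}
\proof
Fix a presentation of $\cC$. We first show that, for all $n$ and $t$,
\begin{equation}\label{eq:inf}
\mu(y_{n,t}) \ge \inf_k \mu(y_{n,tk}).
\end{equation}
Put $a = y_{n,t} \vee q_{n,t}$ and $b = y_{n,t} \vee \neg q_{n,t}$. For
$0 \le j \le k$, put
\[ d_j = y_{n,t} \vee y_{n,tk} \vee x_{n,tk,j} \vee \cdots \vee x_{n,tk,k}. \]
By (S1) and (S2), $f(\widehat{d_j}) \subseteq \{ y_{n,t}, x_{n,tk,j} \}$.
Hence $a \in \cC(d_j)$ for odd $j$ and $b \in \cC(d_j)$ for even $j$. Also
$d_{j+1}$ logically implies $d_j$, and $y_{n,tk}$ logically implies $d_k$.
So $d_0, \ldots, d_k$ is an $(a,b)$-alternation of length $k$ leading to
$\{y_{n,tk}\}$. By Lemma~\ref{le:alt}, $\mu(a,b) \ge \inf_k \mu(y_{n,tk})$.
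But $a \wedge b$ is equivalent to $y_{n,t}$, so $\cC(a,b) = \cC(y_{n,t})$.
Lemma~\ref{le:pyth} now gives~(\ref{eq:inf}).

Assume that $\tau$, and hence $T$, is well-founded. Put
\[ m_n = \mu(y_{n,\emptyset}), \qquad
\rho_n = \inf \{ \mu(y_{n,s}) \mid s \notin T \}. \]
Any $t$ with $\mu(y_{n,t}) < \rho_n$ belongs to $T$ and, by~(\ref{eq:inf}),
has an immediate extension with the same property. As $T$ has no infinite
branch, there is no such $t$, and so $m_n \ge \rho_n$. Choose $s_n \notin T$
with $\mu(y_{n,s_n}) \le m_n + 2^{-n}$.

Suppose that $w$ and $w'$ are names, and that $w$ precedes $w'$ in every
schedule containing $w'$. Then $w \in \cC(w \vee w')$, while $w \vee w'$
belongs to both $\cC(w)$ and $\cC(w')$. By Lemma~\ref{le:pyth},
$v_w = v_{w \vee w'}$ and
\[ \| v_w - v_{w'} \|^2 = \mu(w) - \mu(w'). \]
By (S3) and (S4), this applies with $w = y_{n,s}$ and with
$w' = y_{n+1,\emptyset}$ or $w' = e$. Therefore $(m_n)$ is non-increasing,
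$\mu(y_{n,s_n}) \ge \mu(e)$, and
\[ \| v_{y_{n,s_n}} - v_{y_{n+1,\emptyset}} \|^2
\le m_n - m_{n+1} + 2^{-n} \longrightarrow 0. \]
Now $r \in \cC(y_{n,s_n})$ and $\neg r \in \cC(y_{n+1,\emptyset})$. By
Lemma~\ref{le:limit}, $\mu(r, \neg r) \ge \mu(e)$. Since
$e \in \cC(r,\neg r) = \cL$, Lemma~\ref{le:pyth} gives $\cC(e) = \cL$. This
is impossible, because $e \in f(\{e\})$.
\QED

We can now prove Theorem~\ref{the:trees}.
\proof
The elements of $W$ are indexed by a countable set that does not depend on
$\tau$. In this indexing, the underlying sets of the basic schedules do not
depend on $\tau$ either. Whether a given element satisfies a given formula
is a clopen condition on $\tau$, so $w \in \widehat{A}$ is a closed
condition on $(\tau,A)$. By the proof of Lemma~\ref{le:basic}, for
$w \neq e$ we have $w \in f(\widehat{A})$ iff some basic schedule ending
with $w$ meets $\widehat{A}$ exactly in $w$. This condition is Borel, and so
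is the one given there for $e$. Hence $b \in \cC_\tau(A)$ is a Borel
condition, which proves claim~1.

Claim~2 follows from Lemmas~\ref{le:ill} and~\ref{le:tame} and
Theorem~\ref{the:sound}. Claim~3 is Lemma~\ref{le:well}.
\QED

\subsection{Rules}
\begin{definition}
Let $\cL$ be countable. A {\em rule} is a coanalytic, for instance Borel,
subset $\cR$ of $(2^{\cL} \times 2^{\cL})^{\mathbb N}$. An operation $\cC$
{\em satisfies} $\cR$ iff $(A_i, \cC(A_i))_{i \in \mathbb N} \in \cR$ for
every sequence $(A_i)$ of subsets of $\cL$.
\end{definition}
Inclusion, Loop, the five rules for the connectives and Finite Alternation
can all be written as Borel rules. A countable conjunction of rules is a
rule.

\begin{corollary}\label{co:noax}
Let $\cL$ be any countably infinite set.
\begin{enumerate}
\item Every rule satisfied by all quantum operations on $\cL$ is also
satisfied by some L-logic that is not quantum.
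\item The sets $\{ (F,b) \mid F \text{ finite},\ b \in \cC(F) \}$, for $\cC$
quantum, form an analytic class to which every analytic set is Borel
reducible.
\end{enumerate}
\end{corollary}
\proof
The notions involved ignore the structure of $\cL$, so we may take the
language of Theorem~\ref{the:trees}.

Let $\cR$ be a rule. The set of trees $\tau$ such that $\cC_\tau$ satisfies
$\cR$ is coanalytic, since coanalytic sets are closed under Borel preimages
and under universal quantification over a Polish space. If all quantum
operations satisfy $\cR$, this set contains all ill-founded trees. It cannot
consist of these alone, so it contains a well-founded tree. This proves~1.

For~2, Theorem~\ref{the:trees} gives a Borel reduction from the ill-founded
trees. It remains to see that the class is analytic. Given a presentation,
let $P_a$ be the projection on $a^*$. Let $\cH_0$ be the smallest closed
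subspace that contains $h$ and is invariant under all the $P_a$. It is
separable, and each $a^*$ splits along $\cH_0 \oplus \cH_0^\perp$. So
replacing $a^*$ by $a^* \cap \cH_0$ changes no $v_A$ and leaves the
operation unchanged. We may therefore assume $\cH = \ell^2$.

With the strong operator topology on projections, the tuples $(h,(P_a)_a)$
form a Polish space. For finite non-empty $F$, the operator
$|F|^{-1} \sum_{a \in F} P_a$ is a positive contraction whose fixed space is
$F^*$. By the spectral theorem, its powers applied to $h$ converge to $v_F$.
So the condition $P_b v_F = v_F$ is Borel, and the class is the image of a
Polish space under a Borel map.
\QED

The same trees bear on Theorem~\ref{the:rep}. The relation
$b \in \cC_\tau(a)$ is preferential, being defined by the disjoint union of
all schedules. A Boolean presentation of it satisfies $\wedge$-R, and so
agrees with $\cC_\tau$ on pairs too. Hence it has one iff $\tau$ is
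ill-founded. The class described by Theorem~\ref{the:rep} is thus not
coanalytic, and the rule of Corollary~\ref{co:rational} has no Borel
counterpart for all preferential relations.

\section{Connection with previous work}
The closest earlier work is~\cite{Leh}, which builds on~\cite{EG}. Later
work of Lehmann, Engesser and Gabbay~\cite{LEG} axiomatizes the action of
measurements on a whole space of states, which is a different problem. I
know of no earlier answer, for infinite languages, to the question
of~\cite{Leh}.

Ordering theories by means of Loop goes back to~\cite{KLM}. The passage to a
linear extension in Corollary~\ref{co:finite} is, in other terminology, the
proof by G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} that acyclic
violator spaces are concrete LP-type problems~\cite[Theorem 8]{GMRS}.

Finite preferential models are known to correspond to convex geometries, and
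these decompose into linear orders; see~\cite{Mar,EJ}. The deletions in
Lemma~\ref{le:extract} are the usual removals of extreme points. What is
added here is the control of the number of alternations, uniformly in the
number of atoms.

The functions $\chi_t$ of Theorem~\ref{the:sound} are, up to time reversal,
the standard Hilbert space model of Brownian motion. The way limits are
iterated along a tree in~(\ref{eq:inf}) was suggested by the sequential
space of Arhangel'ski\u{\i} and Franklin~\cite{AF}. Closing a tree upwards
and applying K\"onig's lemma is a standard device of descriptive set theory.

\section{Open Question}
Theorem~\ref{the:rep} uses both the rule Or and the assumption that the
presentation is Boolean. Is there a description by ordered models of all
quantum operations on a countable language without connectives? None is
given here. By Corollary~\ref{co:noax}, such a description could not be
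replaced by rules in the sense defined above.

\section{Conclusions and future work}
Loop characterizes quantum operations on finite languages. On countably
infinite languages, neither Loop nor any coanalytic rule does. For
preferential relations with Boolean presentations the missing condition is
bounded variation, and for rational relations it is a single infinitary
rule.

For the relations so characterized, closed subspaces support all three
proper connectives. Conjunction and disjunction keep the meanings given to
them by Birkhoff and von Neumann, and negation is a complement that need not
be orthogonal. The construction chooses its own Hilbert space. It would be
useful to know when such complements can be found inside a presentation
given in advance.

\end{document}
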